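# Mode Collapse and Oscillation in Variance-Reduced Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether SVRG-LD and SAGA-LD, which have matching guarantees for non-log-concave sampling, divide their samples among the modes of a target in the same way. They do not. For one-dimensional targets with large inverse temperature $\gamma$, large sample size $n$ and step size of order $\gamma^{-2}$, we determine the mode weights of both algorithms. Those of SVRG-LD follow an ergodic finite Markov chain. Those of SAGA-LD follow the logit dynamics of an explicit game, and for every fixed target, every game arises from some finite-sum decomposition. Consequently SAGA-LD can cycle among three modes, and on a standard symmetric Gaussian mixture benchmark it breaks the symmetry exactly above an explicit critical step size. We also prove that SAGA-LD is geometrically ergodic in every dimension, improving the known total variation rate $O(1/\log k)$. The resulting mixing time is at most exponential in $n$. The benchmark attains this order when the gradient of the prior is computed exactly.

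## 1 INTRODUCTION

A common way to sample from $\pi\propto e^{-\gamma F}$ on $\mathbb R^d$ is to discretize the Langevin diffusion
$$\mathrm dX(t)=-\nabla F(X(t))\,\mathrm dt+\sqrt{2/\gamma}\,\mathrm d\mathbf B(t).$$
In Bayesian learning $F=n^{-1}\sum_{i=1}^nf_i$, and a full gradient is expensive. Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) uses a minibatch instead. Dubey et al. (2016) reduced the resulting variance with old gradients. Their SVRG-LD takes all old gradients at one snapshot, whereas SAGA-LD keeps a table of gradients taken at many past iterates. Zou et al. (2019) analyzed both methods for non-log-concave targets. They obtained the same gradient complexity for the two, and observed similar behavior on a Gaussian mixture.

On a multimodal target, however, the two memories differ in kind. A snapshot sits in one mode, while a table records how the chain has recently divided its time among all of them. The gradient noise is typically small in a mode that is well represented in the table and large in the others. The table can therefore influence the weights that it is recording. This raises a question:

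*How do the two algorithms weight the modes, and can the memory of SAGA-LD prevent the weights from equilibrating?*

**Our Contributions**

- We derive limit equations for the mode weights of both algorithms in dimension one (Theorems 4.6 and 4.7). The equation is linear for SVRG-LD and nonlinear for SAGA-LD.
- We show that the SAGA-LD equation can be the logit dynamics of any game, without changing the target (Theorem 4.8). In particular, persistent oscillation occurs (Corollary 5.3).
- On the Gaussian mixture family of Zou et al. (2019), we find the exact threshold $\eta\gamma^2\kappa/B=1$ for symmetry breaking, with $\kappa$ explicit (Corollary 5.1). At the same step size, SVRG-LD and even SGLD weight the modes correctly.
- We prove geometric ergodicity of SAGA-LD in every dimension (Theorem 4.3). The dependence on $n$ has the right exponential order for the original form of the algorithm.

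**Notation** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbols $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ refer to a uniform index $i\in\{1,\dots,n\}$. The history up to iterate $k$ is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The standard basis vectors are $e_j$. Total variation distance takes values in $[0,1]$.

## 2 RELATED WORK

Chatterji et al. (2018) analyzed both algorithms for strongly log-concave targets. Zou et al. (2019) replaced convexity by dissipativity, and Kinoshita and Suzuki (2022) improved the bound for SVRG-LD under a log-Sobolev inequality. With several deep wells, these non-log-concave guarantees use step sizes exponentially small in $\gamma$, so they do not reach our regime. Lu et al. (2025) found a change in the order of the bias of variance-reduced kinetic samplers on convex targets. That effect is common to SVRG and SAGA and involves no loss of mixing.

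The closest work on long-run behavior is Rásonyi (2026). Under the assumptions of Zou et al. (2019), he proved that SAGA-LD with batch size one converges in total variation at rate $O(1/\log k)$, and he posed the true rate as an open problem. We know of no earlier result showing that the table slows mixing.

That position-dependent noise reweights wells is Landauer's (1975) blowtorch effect. Cheng et al. (2020) discuss it for stochastic gradients. Symmetry breaking and rotation are known for diffusions whose *drift* depends on their occupation measure (Benaïm et al., 2002), and we borrow the two-time-scale viewpoint of that work. In SAGA-LD the drift is unbiased, and the interaction passes entirely through the variance. Logit dynamics come from the theory of learning in games (Fudenberg and Levine, 1998; Benaïm and Hirsch, 1999).

Our proofs also use Poisson equations as in Vollmer et al. (2016), coupling by change of measure (Arnaudon et al., 2006), and the proof of Harris' theorem by Hairer and Mattingly (2011).

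## 3 REVIEW OF SVRG-LD AND SAGA-LD

Both algorithms keep an iterate $X_k$ and *anchors* $\phi_{k,1},\dots,\phi_{k,n}$, all initially equal to $X_0$. Let $f_0$ be a common term whose gradient is computed exactly, and put $g_i=\nabla f_i-\nabla f_0$. At step $k$, draw a uniform $B$-subset $I_k$ of the indices and an independent standard Gaussian $\xi_k$. Set
$$\widetilde\nabla_k=\nabla f_0(X_k)+\frac1B\sum_{i\in I_k}\big(g_i(X_k)-g_i(\phi_{k,i})\big)+\frac1n\sum_{i=1}^ng_i(\phi_{k,i}),$$
$$X_{k+1}=X_k-\eta\widetilde\nabla_k+\sigma\xi_k,\qquad \sigma^2=2\eta/\gamma .$$

**SVRG-LD** moves all anchors to the current iterate every $m$ steps. It does not depend on $f_0$, so we take $f_0=0$.

**SAGA-LD** sets $\phi_{k+1,i}=X_k$ for $i\in I_k$ and leaves the other anchors in place. We treat two forms.

- The *plain form* has $f_0=0$. This is the algorithm in Zou et al. (2019) and Rásonyi (2026).
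- In the *bounded form*, every $g_i$ is $M$-Lipschitz and bounded by $M$. This is the original algorithm of Dubey et al. (2016), with $f_0$ the prior term, applied to smooth Lipschitz losses.

We put $h=B/n$ and call $1/h$ steps a *pass*. The gradient noise $\zeta_k=\widetilde\nabla_k-\nabla F(X_k)$ is the centered minibatch average of the vectors $g_i(X_k)-g_i(\phi_{k,i})$.

## 4 MAIN THEORY

The following two assumptions of Zou et al. (2019) are in force throughout.

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 4.2 (Dissipativity).** For some $a,b>0$, we have $\langle\nabla F(x),x\rangle\ge b|x|^2-a$ for all $x$.

### 4.1 Convergence Guarantee for SAGA-LD

**Theorem 4.3.** There are $\eta_0,C>0$, depending only on $M,a,b$, with the following property. In any dimension, for $\eta\le\eta_0$ and either form of SAGA-LD, the chain $Z_k=(X_k,\phi_{k,1},\dots,\phi_{k,n})$ has a unique invariant law $\mu$, and
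$$\|\mathrm{Law}(Z_k)-\mu\|_{\rm TV}\le C(1+|X_0|^2)e^{-k/T_*},$$
where
$$T_*=\Big(\frac1\eta+\frac nB\log 2n\Big)\exp\Big(C(\gamma+d)\Big(1+\frac{\eta n}{B^2}\Big)\Big).$$

**Remark 4.4.** For $\eta\le B^2/n$, the exponential factor is the familiar $e^{O(\gamma+d)}$. At fixed step size and batch size it is exponential in $n$. Corollary 5.1 shows that this reflects real behavior of the algorithm.

### 4.2 Mode Weights of SVRG-LD

**Assumption 4.5 (Modes).** We have $d=1$. The function $F$ has finitely many global minimizers $x_1<\dots<x_J$, with $J\ge2$, and $F''(x_j)$ exists and is positive for each $j$.

Other local minima are allowed. As $\gamma\to\infty$, the target gives $x_j$ the weight $w_j\propto F''(x_j)^{-1/2}$. From now on we fix $F,M,B$ and $\theta>0$, and take
$$\eta=\theta B/\gamma^2 .$$
The constants below are uniform over $n$ and over the decomposition of $F$. Define
$$V(x,y)=\mathrm{Var}_i\big(f_i'(x)-f_i'(y)\big),\qquad A_{jl}=\frac12\int_{x_1}^{x_j}F'(x)V(x,x_l)\,\mathrm dx. \tag{4.1}$$
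For a probability vector $p\in\mathbb R^J$, define
$$\Phi_j(p)=\frac{w_je^{\theta(Ap)_j}}{\sum_lw_le^{\theta(Ap)_l}} .$$
This is the logit response to $p$ in the game with payoffs $\theta A_{jl}+\log w_j$. Let $P$ be the stochastic matrix with columns $\Phi(e_1),\dots,\Phi(e_J)$.

**Theorem 4.6.** Under Assumption 4.5, for every sufficiently small $\epsilon>0$ there is $C_0$ with the following property. Let $\gamma\ge C_0$, $n\ge e^{2C_0\gamma}$ and $m\ge n/B$, and start SVRG-LD at $x_l$. Then for all $j$, all $s\ge1$ and all $(s-\frac12)m\le k\le sm$,
$$\big|\mathbb P(|X_k-x_j|\le\epsilon)-(P^se_l)_j\big|\le\epsilon .$$

Since $P$ has positive entries, SVRG-LD forgets its initial mode within a number of epochs independent of $n$ and $\gamma$.

### 4.3 Mode Weights of SAGA-LD

Let $e(x)=e_j$ when $x_j$ is the global minimizer nearest to $x$, with ties broken arbitrarily. The mode weights of the table are $p_k=n^{-1}\sum_ie(\phi_{k,i})$.

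**Theorem 4.7.** Under Assumption 4.5, for all $\epsilon,T>0$ and $r\ge1$ there is $C_0$ with the following property. Let $\gamma\ge C_0$ and $n\ge e^{2C_0\gamma}$, and start SAGA-LD at a global minimizer. Put
$$K=n^r\ \text{ in the plain form},\qquad K=\exp(ne^{-C_0\gamma})\ \text{ in the bounded form}.$$
With probability at least $1-1/K$, simultaneously for all $k\le K$ and $0\le\ell\le T/h$,
$$\big|p_{k+\ell}-p(h\ell)\big|_1+\Big|h\sum_{i=k}^{k+\ell-1}e(X_i)-\int_0^{h\ell}\Phi(p(t))\,\mathrm dt\Big|_1\le\epsilon,$$
where $p(\cdot)$ solves the logit dynamics
$$\dot p=\Phi(p)-p,\qquad p(0)=p_k. \tag{4.2}$$

The first term describes the table and the second describes the samples. The next result shows that the target imposes no restriction on the game.

**Theorem 4.8.** Let $F$ have a Lipschitz derivative and satisfy Assumptions 4.2 and 4.5. Every real $J\times J$ matrix with zero first row equals the matrix $A$ of (4.1) for some decomposition of $F$ into finitely many components with Lipschitz derivatives.

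Adding a constant to a column of the payoff matrix does not change $\Phi$, so every game occurs. Repeating all components equally often makes $n$ arbitrarily large without changing $A$.

**Remark 4.9.** SVRG-LD averages the responses to single modes, giving $\sum_lp_l\Phi(e_l)$. SAGA-LD responds to the average, giving $\Phi(\sum_lp_le_l)$. Both maps equal $w+\theta(\mathrm{diag}(w)-ww^\top)Ap+O(\theta^2)$, so a first-order expansion of the weights cannot distinguish the algorithms.

## 5 EXAMPLES

### 5.1 Sampling for a Gaussian Mixture

The synthetic experiment of Zou et al. (2019) uses $e^{-f_i(x)}=e^{-|x-a_i|^2/2}+e^{-|x+a_i|^2/2}$. In dimension one this is, up to additive constants,
$$f_i(x)=x^2/2-\log\cosh(a_ix).$$
Let the $a_i$ be a fixed finite list of positive numbers, repeated equally often. Assume they are not all equal and have mean square greater than one. Then $F$ has two minimizers $\pm x_*$, each of weight $1/2$. The bounded form corresponds to $f_0=x^2/2$. Define
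$$\kappa=\int_0^{x_*}|F'(x)|\,\mathrm{Cov}_i\big(a_i\tanh(a_ix),\,a_i\tanh(a_ix_*)\big)\,\mathrm dx>0 .$$
Let $z_*$ be the largest root of the Curie–Weiss equation $z=\tanh(\theta\kappa z)$. It is positive exactly when $\theta\kappa>1$, and it tends to $1$ as $\theta\to\infty$.

**Corollary 5.1.** For $\epsilon>0$ and $r\ge1$ there are $T$ and $C_0$ such that the following holds. Take $\gamma,n,m,K$ as in Theorems 4.6 and 4.7, and $X_0=x_*$.

(a) For SVRG-LD, $\mathbb P(X_{sm}>0)$ is within $\epsilon$ of $\frac12\big(1+\tanh(\theta\kappa)^s\big)$ for every $s$.

(b) For SAGA-LD, with probability at least $1-1/K$, the fraction of positive values among $X_k,\dots,X_{k+n-1}$ is within $\epsilon$ of $\frac12(1+z_*)$ for all $T/h\le k\le K$.

(c) If $\theta\kappa>1$, then $\|\mathrm{Law}(Z_k)-\mu\|_{\rm TV}>1/4$ for all $k\le K$.

Thus the critical step size is $\eta=B/(\kappa\gamma^2)$. Below it, SAGA-LD finds the correct weights in a bounded number of passes. Above it, at a fixed large $\gamma$, Theorem 4.3 and part (c) show that the bounded form has mixing time $e^{\Theta(n)}$. The mixing time of the plain form exceeds any prescribed power of $n$ once $\gamma$ is large enough.

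**Remark 5.2.** Here $f_i'(0)=0$, so SGLD is the iteration of Section 3 with all anchors held at $0$. By Lemma A.5 it converges in $e^{O(\gamma)}$ steps, uniformly in $n$, and its limit is symmetric. The slow mixing is therefore caused by the memory. It also occurs in every dimension: if the vectors $a_i$ are collinear, the coordinate along them evolves as above.

### 5.2 A Target with Three Modes

**Corollary 5.3.** Let $F$ be as in Theorem 4.8 with $J=3$, and fix $\theta$ and $r$. There are a decomposition of $F$ and constants $c,T,C_0>0$ such that the following holds for plain SAGA-LD under the conditions of Theorem 4.7. Put $z_k=\sum_jp_{k,j}e^{2\pi\mathrm ij/3}$. With probability at least $1-n^{-r}$, up to step $n^r$ we have $|z_k|\ge c$, and $z_k$ makes at least one full turn around the origin in each successive window of $T$ passes.

The three modes thus take turns holding the largest share of the table, although the diffusion being approximated is reversible.

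## 6 CONCLUSIONS AND FUTURE WORK

The gradient table makes SAGA-LD a self-interacting process, whose mode weights can break a symmetry of the target or oscillate. In the same regime, the expected mode weights of SVRG-LD always settle.

Our limit theorems are one-dimensional, and they require a pass to be long compared with the time needed to cross between wells. Extending (4.1) to general landscapes in $\mathbb R^d$ remains open. We have also not determined the exact order of the mixing time for the plain form, or for the full chain $Z_k$ below the threshold.

## A Proof of the Main Results

The lemmas stated in this appendix are proved in Appendix C.

### A.1 Proof of Theorem 4.3

In this subsection, constants depend only on $M,a,b$.

**Lemma A.1.** Let $\mathcal P$ be a Markov kernel, and let $\mathcal Q\ge0$ satisfy $\mathcal{PQ}\le\mathcal Q/2+1$. Suppose that $\|\mathcal P(z,\cdot)-\mathcal P(z',\cdot)\|_{\rm TV}\le1-\delta$ whenever $\mathcal Q(z)+\mathcal Q(z')\le8$. Then for all laws $\nu,\nu'$,
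$$\|\nu\mathcal P^j-\nu'\mathcal P^j\|_{\rm TV}\le(1+\nu\mathcal Q+\nu'\mathcal Q)(1-\delta/6)^j .$$

**Lemma A.2.** Let $\eta\le1$, and let two states of SAGA-LD satisfy $|x-x'|^2+n^{-1}\sum_i|\phi_i-\phi_i'|^2\le L$. If $\ell\ge\lceil1/\eta\rceil+h^{-1}\log2n$, then the total variation distance between their laws after $\ell$ steps is at most
$$1-\tfrac14\exp\big(-C\gamma L(1+\eta n/B^2)\big).$$

*Proof of Theorem 4.3.* Applying both assumptions at a unit vector opposite to $\nabla F(0)$ gives $|\nabla F(0)|\le M+a$. Put $Y_k=n^{-1}\sum_i|\phi_{k,i}|^2$, so that $\mathbb E_k|\zeta_k|^2\le2M^2(|X_k|^2+Y_k)$. Expanding the square shows that, for small $\eta_0$ and some $D=C(1+d/\gamma)\ge1$,
$$\mathbb E_k|X_{k+1}|^2\le(1-b\eta)|X_k|^2+\tfrac{b\eta}4Y_k+\tfrac{3b\eta}4D. \tag{A.1}$$
Also $\mathbb E_kY_{k+1}=(1-h)Y_k+h|X_k|^2$. Let $\rho=\min(h,b\eta)/2$ and $\Psi_0=|X_0|^2+Y_0$. From any initial state, induction gives
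$$\mathbb E|X_k|^2\le D+(1-\rho)^k\Psi_0,\qquad \mathbb EY_k\le D+2(1-\rho)^k\Psi_0 .$$
Hence $\mathcal Q=(|X|^2+Y)/(2D)$ satisfies $\mathbb E\mathcal Q(Z_k)\le1+3(1-\rho)^k\mathcal Q(Z_0)$.

Choose $\ell\le C(\eta^{-1}+h^{-1}\log 2n)$ that exceeds $2/\rho$ and meets the condition of Lemma A.2. The $\ell$-step kernel then satisfies Lemma A.1 with
$$\delta=\tfrac14\exp\big(-C(\gamma+d)(1+\eta n/B^2)\big).$$
Taking $\nu=\delta_{Z_0}$ and $\nu'=\mathrm{Law}(Z_{k'-k})$ gives, for $k'\ge k$,
$$\|\mathrm{Law}(Z_k)-\mathrm{Law}(Z_{k'})\|_{\rm TV}\le\big(2+4\mathcal Q(Z_0)\big)(1-\delta/6)^{\lfloor k/\ell\rfloor}.$$
The laws therefore converge at the stated rate to an invariant law. By Lemma A.1 the limit is the same for every initial state, which proves uniqueness. ∎

### A.2 Preliminaries for Theorems 4.6 and 4.7

Normalize $\min F=0$. Fix $\epsilon\le1/4$ smaller than a quarter of the least gap between minimizers, and put $\mathcal N_j=[x_j-\epsilon,x_j+\epsilon]$. It suffices to prove both theorems with an error that is a constant multiple of $\epsilon$.

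Constants $C$ and $O(\cdot)$ now depend only on $F,M,a,b,B,\theta$, unless a subscript indicates otherwise. We take $C_0$, and hence $\gamma$, sufficiently large in terms of all fixed parameters. An event is *negligible* if its probability is at most $K^{-4}$; for SVRG-LD we take $K=n$. In all cases $K\ge n$, and any event of probability at most $2\exp(-ne^{-C_\epsilon\gamma})$ is negligible.

**Lemma A.3.** Fix $L$, let $2\le q\le L\gamma$, and put $Y_k=n^{-1}\sum_i|\phi_{k,i}|^q$. There is $c_L$ such that, for large $\gamma$ and any anchors,
$$\mathbb E_k|X_{k+1}|^q\le(1-b\eta)|X_k|^q+\tfrac{b\eta}4Y_k+\tfrac{3b\eta}4c_L^q .$$
Consequently $\mathbb E|X_k|^q$ and $\mathbb EY_k$ are at most $\max(c_L^q,|X_0|^q,Y_0)$, for both algorithms and also when the anchors are held fixed.

Set
$$R_0=\sqrt{2a/b},\quad R=R_0+2,\quad \Lambda=2+2\max_{[-R,R]}F,\quad R_1=2\max(c_\Lambda,R).$$
All minimizers lie in $[-R_0,R_0]$. Let $\hat y$ be the projection of $y$ onto $[-3R_1,3R_1]$, except in the bounded form, where $\hat y=y$. Call step $k$ *tame* if
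$$n^{-1}\sum_i|\phi_{k,i}-\hat\phi_{k,i}|\le e^{-\Lambda\gamma}.$$

Put $d_i(x,y)=g_i(x)-g_i(\hat y)$. For $|x|\le R+2$, these functions are bounded by $C$ and are $M$-Lipschitz in each variable. Define
$$v_k(x)=\mathrm{Var}_i\,d_i(x,\phi_{k,i}),\qquad v^p(x)=\mathrm{Var}_{i,l}\,d_i(x,x_l),$$
where $l\sim p$ is independent of $i$. By the law of total variance, $v^p(x)-\sum_lp_lV(x,x_l)$ is constant in $x$. Since $F(x_j)=F(x_1)$, it follows that
$$\frac12\int_{x_1}^{x_j}F'v^p=(Ap)_j. \tag{A.2}$$

A *block* consists of $N=\lceil\epsilon/h\rceil$ consecutive steps. A *frozen chain* is the iteration with $f_0=0$ and all anchors held at one point $y$, where $y,X_0\in[-R_1,R_1]$. All its steps are tame. The next lemma is the main step of the proof.

**Lemma A.4.** Consider a frozen chain, or SAGA-LD started at a global minimizer. Fix a block starting at $k_0$, an $\mathcal F_{k_0}$-measurable probability vector $p$ and a constant $C_1$. Outside a negligible event, the following holds whenever all steps of the block are tame.

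(i) At most a fraction $\epsilon$ of the iterates in the block lie outside $\bigcup_j\mathcal N_j$.

(ii) If also $|v_k-v^p|\le C_1\epsilon$ on $[-R,R]$ throughout the block, then the fraction in $\mathcal N_j$ is $\Phi_j(p)+O_{C_1}(\epsilon)$ for each $j$.

### A.3 Proof of Theorem 4.6

**Lemma A.5.** A frozen chain has a unique invariant law, and its total variation distance from that law after $k$ steps is at most $C\exp(-ke^{-C\gamma})$.

*Proof of Theorem 4.6.* Conditionally on a snapshot $y\in[-R_1,R_1]$, an epoch is an initial segment of a frozen chain. By Lemma A.5, the law of this chain at any time $\ell\ge N$ is within $\epsilon$ of its average law over the block $[N,2N)$. Note that $N\le m/2$.

By Lemma A.4(i), the iterate at such a time lies in $\bigcup_j\mathcal N_j$ with probability $1-O(\epsilon)$. Lemma A.3 with $q=\Lambda\gamma$ gives $\mathbb P(|X_{sm}|>R_1)\le2^{-\Lambda\gamma}$. Hence, uniformly in $s$, the snapshot $X_{sm}$ lies in $\bigcup_j\mathcal N_j$ with probability $1-O(\epsilon)$.

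If $y\in\mathcal N_{l'}$, then $v_k=v^{e_{l'}}+O(\epsilon)$ on $[-R,R]$. By Lemma A.4(ii), the iterate at time $\ell\ge N$ then lies in $\mathcal N_j$ with probability $P_{jl'}+O(\epsilon)$.

The probability vectors $\mu_s=\mathbb E\,e(X_{sm})$ therefore satisfy $\mu_{s+1}=P\mu_s+O(\epsilon)$. All entries of $P$ are at least $1/C$, so $P$ contracts zero-sum vectors in $\ell^1$ by a factor $1-1/C$. Thus $\mu_s=P^se_l+O(\epsilon)$ uniformly in $s$. Applying the previous paragraph to the final epoch gives the claim. ∎

### A.4 Proof of Theorem 4.7

**Lemma A.6.** For SAGA-LD started at a global minimizer, the event that a given step is not tame is negligible.

*Proof of Theorem 4.7.* Define $\nu_0=\delta_{X_0}$ and $\nu_{k+1}=(1-h)\nu_k+h\delta_{X_k}$, and put $\bar p_k=\int e\,\mathrm d\nu_k$.

*Step 1: the table samples $\nu_k$.* For a function $\psi(i,y)$ bounded by $C$, put
$$\bar\psi(y)=n^{-1}\sum_i\psi(i,y),\qquad G_k=n^{-1}\sum_i\psi(i,\phi_{k,i}).$$
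Then $G_{k+1}=(1-h)G_k+h\bar\psi(X_k)+D_k$, with martingale differences $|D_k|\le Ch$. Hence
$$G_k-\nu_k(\bar\psi)=\sum_{j<k}(1-h)^{k-1-j}D_j.$$
By Azuma's inequality, this exceeds $\epsilon$ in absolute value with probability at most $2e^{-\epsilon^2/(Ch)}$, which is negligible. Apply this to the coordinates of $e(y)$, and to $d_i(x,y)$ and $d_i(x,y)^2$ for $x$ in an $\epsilon$-net of $[-R,R]$.

Cover the steps up to $K+T/h$ by consecutive blocks starting at step $0$. Discard the negligible events just described, those of Lemma A.6, and those of Lemma A.4 with $p=\bar p_{k_0}$ and the constant $C_1$ found in Step 2. There are at most $C_{\epsilon,T}K$ such events, so their union has probability at most $1/K$.

*Step 2: the variance.* The measure $\nu_k$ gives the iterate $X_i$ weight $h(1-h)^{k-1-i}$, with the remaining mass at $X_0$. Within a block these weights differ by a factor at most $2$, and an incomplete block has total weight at most $2\epsilon$. By Lemma A.4(i), $\nu_k$ has mass at most $4\epsilon$ outside $\bigcup_j\mathcal N_j$.

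Step 1 and the Lipschitz bounds on $d_i$ now give $p_k=\bar p_k+O(\epsilon)$ and $v_k=v^{\bar p_k}+O(\epsilon)$ on $[-R,R]$. Since $\bar p_k$ moves by $O(\epsilon)$ within a block, we get $|v_k-v^{\bar p_{k_0}}|\le C_1\epsilon$, with $C_1$ independent of $\epsilon$.

*Step 3: the differential equation.* Lemma A.4(ii) applies to every block. Since $\Phi$ is $C$-Lipschitz, for $\ell\le T/h$ we obtain
$$h\sum_{i=k}^{k+\ell-1}\big(e(X_i)-\Phi(\bar p_i)\big)=O\big((1+T)\epsilon\big). \tag{A.3}$$
The two incomplete blocks at the ends contribute only $O(\epsilon)$. By definition, $\bar p_{k+\ell}-\bar p_k=h\sum_{i=k}^{k+\ell-1}(e(X_i)-\bar p_i)$. Substitute (A.3), subtract the integral form of (4.2), and apply the discrete Gronwall inequality. This gives $\bar p_{k+\ell}=p(h\ell)+O_T(\epsilon)$. Together with (A.3), it bounds both terms in the theorem. ∎

### A.5 Proof of Theorem 4.8

For a compactly supported Lipschitz function $\psi$, define a $(J-1)\times J$ matrix by
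$$D(\psi)_{jl}=\frac12\int_{x_j}^{x_{j+1}}F'(\psi-\psi(x_l))^2=\frac12\int_{x_j}^{x_{j+1}}F'\psi^2-\psi(x_l)\int_{x_j}^{x_{j+1}}F'\psi .$$
Given $\psi_1,\dots,\psi_q$, take the $2q$ components $F(x)\pm\sqrt q\int_0^x\psi_t$. They average to $F$ and satisfy $A_{j+1,l}-A_{jl}=\sum_tD(\psi_t)_{jl}$. Such sums form a convex cone, and we must show that it is the whole space.

Fix $j,l$ and a sign. Choose a Lipschitz $g$ supported in $(x_j,x_{j+1})$ with $\int F'g=\mp1$. Let $\chi_\delta$ be the tent function of height $1$ and width $\delta^3$ centered at $x_l$. As $\delta\to0$, the second expression for $D$ shows that $D(\delta g+\chi_\delta/\delta)$ converges to the matrix with entry $\pm1$ at $(j,l)$ and zeros elsewhere. The cone is therefore dense, and a dense convex subset of a finite-dimensional space is the whole space. ∎

## B Proof of Corollaries

*Proof of Corollary 5.1.* Assumptions 4.1 and 4.2 hold because $f_i'(x)-x$ is bounded and Lipschitz. The odd function $F'$ is strictly convex on $(0,\infty)$, tends to infinity, and has $F''(0)<0$. So it has exactly one positive zero $x_*$, and $F''(x_*)>0$. For $x>0$, the function $a\mapsto a\tanh(ax)$ is strictly increasing on $(0,\infty)$. Hence the covariance defining $\kappa$ is positive.

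We have
$$V(x,\pm x_*)=\mathrm{Var}_if_i'(x)+\mathrm{Var}_if_i'(x_*)\mp2\,\mathrm{Cov}_i\big(f_i'(x),f_i'(x_*)\big).$$
The first two terms are even in $x$, so they integrate to zero against $F'$ over $[-x_*,x_*]$. Thus $A_{22}=2\kappa$ and $A_{21}=-2\kappa$. In the coordinate $z=p_2-p_1$, the matrix $P$ acts as multiplication by $\tanh(\theta\kappa)$, which gives (a). Equation (4.2) becomes
$$\dot z=\tanh(\theta\kappa z)-z.$$

Let $I=[z_*/2,1]$ if $z_*>0$, and $I=[-1,1]$ otherwise. Solutions starting in $I$ approach $z_*$ monotonically and uniformly. For small $\epsilon'$, choose a multiple $T$ of $B$ such that they are all within $\epsilon'$ of $z_*$ at time $T$. Apply Theorem 4.7 with accuracy $\epsilon'$ to successive windows of $T$ passes. By induction, $z_k=p_{k,2}-p_{k,1}$ is within $2\epsilon'$ of $z_*$ at the end of each window, and within $3\epsilon'$ at all times after the first window. The second term in Theorem 4.7 now gives (b).

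For (c), uniqueness makes $\mu$ invariant under $Z\mapsto-Z$. So in stationarity, a strict majority of $n$ consecutive iterates is positive with probability at most $1/2$. By (b) with $\epsilon<z_*/2$, the corresponding event starting at step $\lfloor K\rfloor$ has probability at least $1-1/K$. The distance to $\mu$ at that step is therefore at least $1/2-1/K>1/4$. This distance is nonincreasing in $k$, which proves (c). ∎

*Proof of Corollary 5.3.* Let $\omega=e^{2\pi\mathrm i/3}$, $z=\sum_jp_j\omega^j$ and $y=10e^{5\pi\mathrm i/12}z$. By Theorem 4.8 we can arrange that $\Phi_j(p)\propto\exp\mathrm{Re}(y\bar\omega^j)$. Equation (4.2) becomes
$$\dot z=\Gamma(y)-z,\qquad \Gamma(y)=\sum_j\Phi_j\omega^j=y/2+O(|y|^2).$$
Since $5\cos(5\pi/12)-1>1/4$, there is $\varrho\in(0,1)$ such that $\frac{\mathrm d}{\mathrm dt}|z|\ge|z|/4$ for $0<|z|\le\varrho$. A solution with $|z(0)|\ge\varrho/2$ therefore keeps this bound, and has $|z(t)|\ge\varrho$ for $t\ge3$.

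The numbers $\mathrm{Re}(\Gamma(y)\bar\omega^j)=(3\Phi_j-1)/2$ are ordered in the same way as the numbers $\mathrm{Re}(y\bar\omega^j)$. The six possible orderings divide the plane into sectors of angle $\pi/3$. So for $y\neq0$, the vector $\Gamma(y)$ is nonzero and makes an angle at most $\pi/3$ with $y$. It follows that $\arg(\Gamma(y)/z)\in[\pi/12,3\pi/4]$. By compactness and the expansion at zero, $|\Gamma(y)/z|$ is bounded below. Hence
$$\tfrac{\mathrm d}{\mathrm dt}\arg z=\mathrm{Im}(\Gamma(y)/z)\ge c'>0.$$

Take a multiple $T$ of $B$ with $T\ge\max(3,4\pi/c')$, and apply Theorem 4.7 with $\epsilon=\varrho/8$. By induction, $|z_k|\ge\varrho/2$ at the start of each window. During the window, $z_k$ stays within $\varrho/8$ of a curve that makes two turns at distance at least $\varrho/2$ from the origin. ∎

## C Proof of Technical Lemmas

We use the following inequality of Rio (2009). If $q\ge2$, $U,U'\in L^q$ and $\mathbb E[U'|U]=0$, then
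$$\|U+U'\|_q^2\le\|U\|_q^2+(q-1)\|U'\|_q^2. \tag{C.1}$$
Approximating an independent standard Gaussian $\xi$ by normalized sums of random signs also gives $\|U+\sigma\xi\|_q^2\le\|U\|_q^2+(q-1)\sigma^2$.

### C.1 Proof of Lemma A.1

Put $y=\mathcal Q(z)+\mathcal Q(z')$ and $\mathsf d(z,z')=\mathbf 1\{z\ne z'\}(1+\delta y/4)$. Take one step from $z\neq z'$ under a maximal coupling. If $y\le8$, the expected new value of $\mathsf d$ is at most
$$1-\delta+\tfrac\delta4(y/2+2)\le(1-\delta/2)\mathsf d.$$
If $y>8$, it is at most $1+3\delta y/16\le(1-\delta/6)\mathsf d$. Iterating proves the lemma. ∎

### C.2 Proof of Lemmas A.2 and A.5

Run two copies with the same batches. Drive the first by $\xi_k$ and the second by $\xi_k+u_k$. Choose $u_k$ so that
$$\Delta_k:=X_k'-X_k=(1-k/\ell_0)_+\Delta_0,\qquad \ell_0=\lceil1/\eta\rceil.$$
Explicitly, $\sigma u_k=\Delta_{k+1}-\Delta_k+\eta(\widetilde\nabla_k'-\widetilde\nabla_k)$.

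Put $\mathcal E_k=n^{-1}\sum_i|\phi'_{k,i}-\phi_{k,i}|^2$. Then
$$\mathbb E_k|\widetilde\nabla_k'-\widetilde\nabla_k|^2\le3M^2|\Delta_k|^2+2M^2\mathcal E_k/B,\qquad \mathbb E_k\mathcal E_{k+1}=(1-h)\mathcal E_k+h|\Delta_k|^2 .$$
The second relation gives $\sum_k\mathbb E\mathcal E_k\le\mathcal E_0/h+\ell_0|\Delta_0|^2$. Hence
$$\tfrac12\sum_k\mathbb E|u_k|^2\le\mathcal K:=C\gamma L(1+\eta n/B^2).$$

Let $\mathcal C$ be the event that every index is drawn during steps $\ell_0,\dots,\ell-1$. It depends only on the batches and has probability at least $1/2$. On $\mathcal C$, the two states coincide at time $\ell$.

Given the batches, $u_k$ is a function of $\xi_0,\dots,\xi_{k-1}$, which can be recovered recursively from the shifted noises. By the chain rule, conditionally on $\mathcal C$, the KL divergence of the law of $(I_k,\xi_k+u_k)_{k<\ell}$ from that of $(I_k,\xi_k)_{k<\ell}$ is
$$\tfrac12\sum_{k<\ell}\mathbb E\big[|u_k|^2\,\big|\,\mathcal C\big]\le2\mathcal K.$$
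By data processing, the same bound holds for the conditional time-$\ell$ laws of the two unshifted chains. The inequality $1-\|\nu-\nu'\|_{\rm TV}\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ of Bretagnolle and Huber (1979), together with $\mathbb P(\mathcal C)\ge1/2$, proves Lemma A.2.

For two frozen chains with the same anchors, $\mathcal E_k=0$ and the event $\mathcal C$ is unnecessary. The KL cost is then at most $C\gamma|\Delta_0|^2$. By (A.1), $\mathbb E_kX_{k+1}^2\le(1-b\eta)X_k^2+C\eta$. So Lemma A.1 applies to the $\lceil C/\eta\rceil$-step kernel, with $\mathcal Q=x^2/C$ and $\delta=e^{-C\gamma}$. Lemma A.5 follows as in Section A.1. ∎

### C.3 Proof of Lemma A.3

All norms in this proof are conditional on $\mathcal F_k$, and $x=X_k$. Jensen's inequality gives $\|\zeta_k\|_q\le2M(|x|+Y_k^{1/q})$. Using (C.1), its Gaussian version and $q\eta\to0$, we obtain
$$\begin{aligned}\|X_{k+1}\|_q^2&\le(x-\eta F'(x))^2+q\eta^2\|\zeta_k\|_q^2+q\sigma^2\\&\le(1-b\eta)x^2+\tfrac{b\eta}4Y_k^{2/q}+\tfrac{3b\eta}4c_L^2,\end{aligned}$$
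where $c_L^2=4(2a+2L+1)/(3b)$. The three coefficients sum to one, so convexity of $t^{q/2}$ gives the first claim. The second follows by induction, because $\mathbb EY_k$ is a convex combination of $Y_0$ and the $\mathbb E|X_j|^q$ with $j\le k$. ∎

### C.4 Proof of Lemma A.4

Write $\langle\alpha\rangle$ for the average of $\alpha(X_k)$ over the block. Let $\hat\zeta_k$ be the gradient noise computed with the anchors $\hat\phi_{k,i}$. On a tame step,
$$\begin{gathered}\mathbb E_k|\zeta_k-\hat\zeta_k|\le2Me^{-\Lambda\gamma},\qquad \mathbb E_k\hat\zeta_k=0,\\ |\hat\zeta_k|\le C(1+|X_k|),\qquad \mathbb E_k\hat\zeta_k^2=\frac{n-B}{B(n-1)}v_k(X_k).\end{gathered} \tag{C.2}$$

Call a function *$L$-regular* if it is bounded by $L$ and $L$-Lipschitz on $[-R-2,R+2]$. The following comparison is proved in Appendix D.

**Lemma C.1.** Fix $L$. Let $\alpha,\beta\ge0$ be nonzero $L$-regular functions supported in disjoint subintervals of $[-R,R]$. Put $\tau=1$ if the support of $\alpha$ lies to the left of that of $\beta$, and $\tau=-1$ otherwise. Let $S$ be an $\mathcal F_{k_0}$-measurable function with $S'$ $L$-regular, and suppose that
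$$\lambda:=\frac{\int\alpha e^{-\gamma F-S}}{\int\beta e^{-\gamma F-S}}\le L.$$
Outside a negligible event, the following holds. If every step $k$ of the block is tame and satisfies $\tau(S'+\frac\theta2F'v_k)\ge\gamma^{-1/3}$ on $[-R,R]$, then $\langle\alpha\rangle\le\lambda\langle\beta\rangle+\gamma^{-1/3}$.

*Step 1: the tails.* Put $Q(x)=(|x|-R_0)_+^2$ and $W=\sqrt{1+Q}-1$. Then $Q'$ is $2$-Lipschitz, $W$ is $1$-Lipschitz, and dissipativity gives $Q'F'\ge bQ$. With $x=X_k$, (C.2) yields
$$\mathbb E_kQ\big(x-\eta F'(x)-\eta\hat\zeta_k+\sigma\xi_k\big)\le(1-b\eta/2)Q(x)+C\eta/\gamma .$$
Now use concavity of the square root, the inequality $Q/\sqrt{1+Q}\ge W$, and the first bound in (C.2). On a tame step they give
$$\mathbb E_kW(X_{k+1})\le(1-b\eta/4)W(X_k)+C\eta/\gamma. \tag{C.3}$$
Let $D_k=W(X_{k+1})-\mathbb E_kW(X_{k+1})$ and $\Sigma=W(X_{k_0})+\sum_{k\in\text{block}}D_k$. Summing (C.3) over a tame block gives $\langle W\rangle\le C/\gamma+4\Sigma/(b\eta N)$.

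We claim that $\{\Sigma>N\eta/\gamma\}$ is negligible.

- For the plain form or a frozen chain, Lemma A.3 and (C.1) give $\|\Sigma\|_{16r}\le C_r\sqrt N$. Markov's inequality proves the claim.
- In the bounded form every step is tame, so $W(X_{k_0})\le C+\sum_{j<k_0}(1-b\eta/4)^{k_0-1-j}D_j$. Moreover $|D_j|\le C+|\xi_j|$, so the $D_j$ are conditionally sub-Gaussian with bounded parameter. The probability is at most $\exp(-N\eta^2/(C\gamma^2))$.

Outside this event, the fraction of the block spent in $\{|x|>R_0+1\}$ is $O(1/\gamma)$.

*Step 2: proof of (i).* Remove the open $\epsilon/2$-neighborhoods of the minimizers from $[-R_0-1,R_0+1]$. This leaves $J+1$ intervals. For each, let $\alpha$ be a trapezoid equal to $1$ on it and supported within $\epsilon/4$ of it. Let $\beta$ be the unit tent on $[x_1-\epsilon/8,x_1+\epsilon/8]$.

Since $|F'v_k|\le C$ on $[-R,R]$, the function $S(x)=\tau C'x$ meets the sign condition of Lemma C.1 for a large constant $C'$. Since $F$ is bounded away from zero on the support of $\alpha$, we have $\lambda\to0$ as $\gamma\to\infty$. Hence $\langle\alpha\rangle=o(1)$.

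Let $\beta_j$ be the trapezoid supported on $\mathcal N_j$ that equals $1$ within $\epsilon/2$ of $x_j$. Together with Step 1, we have shown that
$$1-\epsilon\le\sum_j\langle\beta_j\rangle\le1, \tag{C.4}$$
which proves (i).

*Step 3: proof of (ii).* For $j\ne l$, apply Lemma C.1 to $\alpha=\beta_j$ and $\beta=\beta_l$, with
$$S'=-\tfrac\theta2F'v^p+\tau C_2\epsilon,\qquad C_2=1+\tfrac\theta2C_1\max_{[-R,R]}|F'|.$$
The hypothesis of (ii) gives $\tau(S'+\frac\theta2F'v_k)\ge\epsilon$. By Laplace's method and (A.2), uniformly in $p$,
$$\lambda=(1+o(1))\frac{w_j}{w_l}e^{S(x_l)-S(x_j)}=\frac{\Phi_j(p)}{\Phi_l(p)}+O_{C_1}(\epsilon).$$
Therefore $\Phi_l(p)\langle\beta_j\rangle\le\Phi_j(p)\langle\beta_l\rangle+O_{C_1}(\epsilon)$. Summing over $l$ gives $\langle\beta_j\rangle\le\Phi_j(p)+O_{C_1}(\epsilon)$ for every $j$. The matching lower bounds follow from (C.4). Finally, (C.4) shows that $\langle\beta_j\rangle$ is within $\epsilon$ of the fraction of iterates in $\mathcal N_j$. ∎

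### C.5 Proof of Lemma A.6

Only the plain form needs proof. Take $q=\Lambda\gamma$ and $c=R_1/2$, and define
$$\Psi_k=Y_k+\frac{2h}{b\eta}|X_k|^q.$$
We have $h\le b\eta$, so $\Psi_0\le3c^q$. Lemma A.3 and the identity $\mathbb E_kY_{k+1}=(1-h)Y_k+h|X_k|^q$ give
$$\mathbb E_k\Psi_{k+1}\le(1-h/2)\Psi_k+\tfrac32hc^q.$$
With $D_j=\Psi_{j+1}-\mathbb E_j\Psi_{j+1}$, it follows that
$$Y_k\le3c^q+\sum_{j<k}(1-h/2)^{k-1-j}D_j .$$

Let $q'=16r$. We have $|Y_{j+1}-Y_j|\le h\big(|X_j|^q+B^{-1}\sum_{i\in I_j}|\phi_{j,i}|^q\big)$. Lemma A.3 at order $qq'$ therefore gives
$$\|D_j\|_{q'}\le2\|\Psi_{j+1}-\Psi_j\|_{q'}\le he^{C_r\gamma}.$$
By (C.1), the weighted sum has $L^{q'}$ norm at most $\sqrt{2q'h}\,e^{C_r\gamma}\le n^{-1/4}$. So outside an event of probability $n^{-4r}$, we have $Y_k\le3c^q+1\le R_1^q$. In that case
$$n^{-1}\sum_i(|\phi_{k,i}|-3R_1)_+\le3R_1\,Y_k/(3R_1)^q\le3R_13^{-q}\le e^{-\Lambda\gamma}. \qquad ∎$$

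## D Proof of Auxiliary Lemmas in Appendix C

### D.1 Proof of Lemma C.1

Constants in this proof may depend on $L$. Put $H=\gamma F+S$ and $\varphi=\alpha-\lambda\beta$. Define $u$ by $u(-R)=0$ and
$$u'(x)=e^{H(x)}\int_{-\infty}^xe^{-H}\varphi .$$
Since $\int e^{-H}\varphi=0$, the derivative $u'$ vanishes outside $[-R,R]$, and $\tau u'\ge0$. The choice of $\Lambda$ gives $|u|,|u'|\le e^{\Lambda\gamma/2}$ for large $\gamma$.

We first show that on a tame step, with $x=X_k$,
$$\frac\gamma\eta\,\mathbb E_k\big[u(X_{k+1})-u(x)\big]=\varphi(x)+u'(x)\Big(S'+\frac\theta2F'v_k\Big)(x)+O(\gamma^{-1/2})\big(1+|u'(x)|\big). \tag{D.1}$$
Let $\delta=-\eta F'(x)-\eta\hat\zeta_k+\sigma\xi_k$. By (C.2), replacing $X_{k+1}$ by $x+\delta$ changes the left side by $O(\gamma e^{-\Lambda\gamma/2})$.

*Case $|x|>R+1$.* Here $\varphi(x)=u'(x)=0$. Also $u(x+\delta)=u(x)$ unless $\sigma|\xi_k|>1/2$, which has probability at most $2e^{-\gamma^3/C}$. So (D.1) holds.

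*Case $|x|\le R+1$.* Put $c=\gamma F'(x)$. For $|t|\le1$ we have $H(x+t)-H(x)=ct+S'(x)t+O(\gamma t^2)$. Therefore
$$\begin{aligned}u'(x+t)&=u'(x)e^{H(x+t)-H(x)}+\int_0^te^{H(x+t)-H(x+y)}\varphi(x+y)\,\mathrm dy\\&=u'(x)\big(e^{ct}+S'(x)t\big)+\varphi(x)t+O\big(\gamma t^2e^{C\gamma|t|}\big)\big(1+|u'(x)|\big).\end{aligned}$$
Integrating gives
$$\begin{aligned}u(x+\delta)-u(x)={}&u'(x)\frac{e^{c\delta}-1}c+\big(u'(x)S'(x)+\varphi(x)\big)\frac{\delta^2}2\\&+O\big(\gamma|\delta|^3e^{C\gamma|\delta|}\big)\big(1+|u'(x)|\big),\end{aligned} \tag{D.2}$$
where the quotient means $\delta$ if $c=0$. After enlarging $C$, this also holds for $|\delta|>1$, because the error term then dominates every other term.

We now take expectations. We have $|\delta|\le\sigma(1+|\xi_k|)$ and $\gamma\sigma=O(\gamma^{-1/2})$. Hence
$$\mathbb E_k\big[\gamma|\delta|^3e^{C\gamma|\delta|}\big]=O(\gamma^{-1/2})\sigma^2,\qquad \mathbb E_k\delta^2=\sigma^2\big(1+O(\gamma^{-1})\big).$$
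In the first term of (D.2), the drift and the injected noise cancel exactly, because $c^2\sigma^2/2=c\eta F'(x)$. Thus $\mathbb E_ke^{c\delta}=\mathbb E_ke^{-c\eta\hat\zeta_k}$, and (C.2) gives
$$\mathbb E_k\frac{e^{c\delta}-1}c=\frac{c\eta^2}2\mathbb E_k\hat\zeta_k^2+O(\gamma^2\eta^3)=\frac\eta\gamma\Big(\frac\theta2F'(x)v_k(x)+O(\gamma^{-1})\Big).$$
Since $\sigma^2/2=\eta/\gamma$, this proves (D.1).

Under the sign condition of the lemma, the second term on the right of (D.1) is at least $\gamma^{-1/3}|u'(x)|$. It therefore absorbs the part of the error proportional to $|u'(x)|$, and the right side of (D.1) is at least $\varphi(x)-C\gamma^{-1/2}$. Summing over the block gives
$$\langle\varphi\rangle\le C\gamma^{-1/2}+\frac\gamma{\eta N}\big(2e^{\Lambda\gamma/2}+|\mathcal M|\big),\qquad \mathcal M=\sum_{k\in\text{block}}\big(u(X_{k+1})-\mathbb E_ku(X_{k+1})\big).$$
The martingale increments are bounded by $2e^{\Lambda\gamma/2}$, whether or not the steps are tame. By Azuma's inequality,
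$$\mathbb P\big(|\mathcal M|>N\eta\gamma^{-2}\big)\le2\exp\big(-N\eta^2\gamma^{-4}e^{-\Lambda\gamma}/8\big),$$
which is negligible. Outside this event, $\langle\alpha\rangle-\lambda\langle\beta\rangle=\langle\varphi\rangle\le\gamma^{-1/3}$. ∎
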